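# The Exact Risk of the Greedy K-hyperplane Minimax Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what K hyperplanes can achieve when the negative class is seen only through means and covariances. We study the greedy step of the hinge-minimax classifier, which fits each hyperplane to the moments of the negatives accepted so far. This rule never evaluates a hinge loss on the negatives. Nevertheless, given a third moment, its false positive rate exceeds the hinge risk of any admissible hyperplane by only $O(1/K^2)$. With margin $\gamma$ the rate is at most $4e^{-4K\sqrt\gamma}$, whereas applying the minimax bound stage by stage gives about $e^{-4K\gamma}$. Both bounds are dimension-free, and we find their exact forms. We then prove that the greedy rule is exactly optimal: for every K and every bounded distribution of margins, no moment-based rule has a smaller worst-case error, even with memory and randomization.

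## 1. Introduction

In detection problems the negative class is often so large that it pays to replace it by its mean and covariance. A classifier is then judged by its minimax risk, the largest false positive rate consistent with these moments (Lanckriet et al., 2002). Osadchy et al. (2012) paired this risk with a hinge loss on the positives, and Osadchy, Hazan and Keren (2015) extended the construction to an intersection of K hyperplanes.

The minimax risk does not explain why extra hyperplanes help. For a convex set it equals $1/(1+\Delta^2)$, where $\Delta$ is the Mahalanobis distance from the mean to the set (Marshall & Olkin, 1960). The supporting halfspace at the nearest point contains the set and has the same risk, so by this measure K hyperplanes are no better than one. The training algorithm, however, re-estimates the moments on the surviving negatives before it adds a hyperplane. We ask what K such rounds guarantee, and whether another use of the same information could guarantee more.

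We answer both questions exactly. Suppose that some hyperplane accepts the positives and rejects all negatives, at distances between $\gamma$ and $1$. Then the worst-case false positive rate of K greedy minimax hyperplanes is

$$\frac{\cosh^2\omega}{\cosh^2((2K+1)\omega)},\qquad \tanh\omega=\sqrt\gamma .$$

Without separability, we bound the excess over the hinge risk of a linear classifier by a sharp term of order $1/K^2$. No rule that sees only the moments of the survivors can improve either bound. More generally, the greedy rule is optimal for each bounded distribution of the distances separately, although it does not know that distribution. A single hyperplane is the right benchmark, since we also show that no such rule can compete with an intersection of two.

Osadchy et al. (2015) and Raviv et al. (2018) give generalization bounds for these classifiers, and the former argue that training reduces the error monotonically. To our knowledge, no rate of decrease in K has been proved. Rejection with re-estimated moments goes back at least to Elad et al. (2002), and Shen et al. (2010) connect cascade stages to the minimax risk. The usual analysis of a cascade multiplies the rates of its stages. Here that gives $((1-\gamma)/(1+\gamma))^{2K}$, by the Marshall–Olkin and Kantorovich inequalities. For $\gamma=0.01$ and a target error of 1%, it asks for 116 hyperplanes, while the exact number is 15.

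Our method borrows from convex optimization. Reducing a worst case to inequalities between consecutive steps follows Drori & Teboulle (2014). Exactly matching bounds for gradient methods are due to Kim & Fessler (2016) and Drori (2017). Hard instances that reveal one direction per query go back to Nemirovski & Yudin (1983). In our setting the hidden directions must also be invisible in an entire covariance matrix, which requires a different construction.

## 2. Background

Let $X\sim\nu$ be a negative example in $\mathbb R^d$, with $E\|X\|^2<\infty$. The distribution $\nu$ may be empirical, in which case our bounds concern the training error. We write $z_+=\max\{z,0\}$ and $E[Z;A]=E[Z\,1_A]$.

A *cut* is an affine function $f$, and it rejects $x$ when $f(x)>0$. After cuts $f_1,\dots,f_t$, the accepted region and the false positive rate are

$$S_t=\{x: f_1(x)\le0,\dots,f_t(x)\le 0\},\qquad P_t=\nu(S_t),$$

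with $S_0=\mathbb R^d$. Let $\mu_t,\Sigma_t$ be the mean and covariance of $X$ given $X\in S_t$.

The positive class enters through a convex cone $\mathcal G$ of *admissible* cuts. There are two main examples.

1. The cone $\mathcal G_C$ consists of the cuts that are nonpositive on a set $C$, such as the positive sample. No point of $C$ is ever rejected.
2. Given a budget $B$, take the nonnegative multiples of the cuts whose regularized hinge loss, summed over the positive sample, is at most $B$. Each such cut rejects at most $B$ training positives.

A *moment rule* is a procedure, possibly randomized, that knows $\mathcal G$ and K and chooses $f_{t+1}\in\mathcal G$ from the history $(P_s,\mu_s,\Sigma_s)_{s\le t}$.

Suppose that $f(X)$ has mean $e$ and variance $v$ given $X\in S_t$. By the one-sided Chebyshev inequality, the minimax risk of $f$ for $(\mu_t,\Sigma_t)$ is $v/(v+e^2)$ if $e>0$, and $1$ otherwise. Equivalently, it is

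$$L^M_t(f)=\min_{\lambda\ge0}E\big[(1-\lambda f(X))^2\mid X\in S_t\big].\tag{1}$$

The *greedy rule* chooses $f_{t+1}$ to minimize $L_t^M$ over $\mathcal G$. If the minimum is $1$, or if $P_t=0$, it stops, and all later cuts are $0$. We assume that the minimum is attained. This holds when $\mathcal G$ is polyhedral, and when $\mathcal G$ is closed and $\Sigma_t$ is nonsingular.

The greedy step of Osadchy et al. (2015, Algorithm 1) minimizes the regularized hinge loss under a tuned cap on the minimax risk. With the second cone, our rule is that step with the cap set in each round as low as the budget permits.

## 3. The Risk of a Greedy Step

The minimax risk bounds only the mass of the survivors. The next lemma also tracks their scores under every other admissible cut. It rests on the standard fact that reflection in a convex set is nonexpansive.

**Lemma 1**
For every $g\in\mathcal G$ and $\theta>0$, the greedy rule satisfies

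$$E\big[(\theta+g)_+^2;S_{t+1}\big]\le E\big[(\theta-g)^2;S_t\big].\tag{2}$$

*Proof.* Assume $P_t>0$ and work in $L^2(\nu|_{S_t})$. By eq. 1, a positive multiple $f$ of $f_{t+1}$ is the projection of the constant $\theta$ onto $\mathcal G$. This includes the case in which the rule stops and $f=0$. Hence $\langle\theta-f,g-f\rangle\le0$, and

$$\|\theta+g-2f\|^2=\|\theta-g\|^2+4\langle\theta-f,g-f\rangle\le\|\theta-g\|^2 .$$

On $S_{t+1}$ we have $f\le0$, so $(\theta+g)_+^2\le(\theta+g-2f)^2$ there. □

For a bounded real random variable $Y$ and a random time $T\in\{0,\dots,K\}$, put

$$a_t=E[Y;T\ge t],\qquad p_t=\Pr(T=t),\qquad q_t=E[Y^2;T=t].$$

We call $(Y,T)$ a *schedule* if

$$(a_t+a_{t+1})^2\le p_tq_t\qquad(0\le t<K),\tag{3}$$

and a *strict* schedule if all these inequalities are strict.

**Lemma 2**
Let $g\in\mathcal G$ be such that $Y=g(X)$ is bounded and nonnegative. Let $T=\max\{t\le K:X\in S_t\}$ under the greedy rule. Then $(Y,T)$ is a schedule, and $\Pr(T=K)=P_K$.

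*Proof.* The second claim is the definition of $T$. For the first, expand

$$E[(\theta-Y)^2;T\ge t]-E[(\theta+Y)^2;T>t]=\theta^2p_t-2\theta(a_t+a_{t+1})+q_t.\tag{4}$$

By Lemma 1 this is nonnegative for all $\theta>0$. Dividing by $\theta$ and taking the infimum gives $0\le a_t+a_{t+1}\le\sqrt{p_tq_t}$. □

Thus a cut that removes little mass must remove much of the second moment of $g$. This cannot happen in many rounds, which is what a stage-by-stage analysis misses.

## 4. Bounds

Throughout this section, $P_K$ is the false positive rate of the greedy rule.

### 4.1. Comparison with the hinge risk

For $g\in\mathcal G$, define the hinge risk on the negatives and a second-order term:

$$H=E(1-g)_+,\qquad V=E(g-1)_+^2+\sum_{t=1}^K E(1-g-2t)_+^2 .$$

The sum vanishes when $g\ge-1$. In general it is at most $\frac16E(1-g)_+^3$, by comparison with an integral. So $V$ is bounded independently of K when $g$ has a third moment.

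**Theorem 1**
For every $K\ge1$ and every $g\in\mathcal G$ with $H<1$,

$$P_K\le H+\frac{(1-H)V}{V+4K^2(1-H)}\le H+\frac{V}{4K^2}.$$

*Proof.* Let $u=1-g$, fix $c\ge0$, and put $s_t=c+2t$. Lemma 1 with $\theta=s_t+1$ reads

$$E[(s_{t+1}-u)_+^2;S_{t+1}]\le E[(s_t+u)^2;S_t].$$

Summing over $0\le t<K$ and rearranging gives

$$s_K^2P_K\le E(c+u)^2+\sum_{t=1}^{K-1}E\big[(s_t+u)^2-(s_t-u)_+^2;S_t\big]+E\big[s_K^2-(s_K-u)_+^2;S_K\big].$$

For $s\ge0$ we have the pointwise bounds

$$\begin{aligned}
(c+u)^2&\le c^2+2cu_++u_+^2+(g-1)_+^2,\\
(s+u)^2-(s-u)_+^2&\le4su_++(u-s)_+^2,\\
s^2-(s-u)_+^2&\le s^2-(s-u_+)_+^2=2su_+-u_+^2+(u-s)_+^2 .
\end{aligned}$$

The right-hand sides are nonnegative, so after substituting them we may drop the restrictions to $S_t$. The terms $u_+^2$ cancel. The coefficient of $H=Eu_+$ is $\sum_{t<K}2(s_t+s_{t+1})=s_K^2-c^2$. Since $s_t\ge2t$, the remaining terms total at most $c^2+V$. Therefore

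$$P_K\le H+\frac{c^2(1-H)+V}{(c+2K)^2}.$$

The choice $c=V/(2K(1-H))$ proves the theorem. □

We always have $V\le K\,E(1-g)^2$. Hence second moments suffice for $\lim_K P_K\le\inf_{g\in\mathcal G}E(1-g)_+$.

### 4.2. Negatives with a margin

We measure the margin relative to the largest score. The hypothesis below holds, for example, when $\|X\|\le1$ and an admissible hyperplane through the origin rejects the negatives with Euclidean margin $\gamma$.

**Theorem 2**
Suppose that $\gamma\le g(X)\le1$ almost surely, for some $g\in\mathcal G$ and $0<\gamma<1$. Let $\tanh\omega=\sqrt\gamma$. Then

$$P_K\le\frac{\cosh^2\omega}{\cosh^2((2K+1)\omega)}\le4e^{-4K\sqrt\gamma}.$$

*Proof.* Define $\lambda_t^\pm(y)=\cosh(2t\omega)\pm y\coth\omega\,\sinh(2t\omega)$. The addition formulas give

$$\lambda_t^\pm(\gamma)=\frac{\cosh((2t\pm1)\omega)}{\cosh\omega},\qquad \lambda_t^\pm(1)=\frac{\sinh((1\pm2t)\omega)}{\sinh\omega}.$$

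Thus $\lambda_{t+1}^-(\gamma)=\lambda_t^+(\gamma)>0$ and $\lambda_{t+1}^-(1)=-\lambda_t^+(1)<0$. By convexity, $|\lambda^-_{t+1}|\le\lambda_t^+$ on $[\gamma,1]$.

Let $\theta_t\in(\gamma,1)$ be the root of $\lambda_{t+1}^-$. The functions $\lambda_{t+1}^\pm(y)$ equal $\theta_t\pm y$ up to a common positive factor. Lemma 1 therefore yields

$$E[\lambda_{t+1}^+(g)^2;S_{t+1}]\le E[\lambda_{t+1}^-(g)^2;S_t]\le E[\lambda_t^+(g)^2;S_t].$$

Since $\lambda_0^+=1$ and $\lambda_K^+(g)\ge\lambda_K^+(\gamma)$, we obtain $P_K\,\lambda_K^+(\gamma)^2\le1$. The last inequality of the theorem follows from $\cosh((2K+1)\omega)\ge\cosh\omega\cosh(2K\omega)$ and $\omega\ge\sqrt\gamma$. □

### 4.3. Integer data

For data of finite precision, the hinge risk is reached after few cuts, with no margin assumption. Exhausting a point set in logarithmically many cuts is usually done with centerpoints (see Ashur & Har-Peled, 2021), but here the mean suffices. We use a volume argument in the spirit of the outlier removal of Blum et al. (1998), with a zonotope in place of an ellipsoid.

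**Theorem 3**
Let $\nu$ be uniform on $n$ points of $\mathbb Z^d$ of norm at most $R$. The greedy rule stops after at most $(d+1)\log_2(2n(R+1))$ cuts. Its false positive rate is then at most $\inf_{g\in\mathcal G}E(1-g)_+$.

*Proof.* When the rule stops, $E[g;S_t]\le0$ for all $g\in\mathcal G$. Thus $P_t\le E[1-g;S_t]\le E(1-g)_+$.

To count the cuts, append a coordinate $1$ to each point, so that cuts become linear. For a nonempty set $S$ of sample points whose span has dimension $k$, let

$$\Psi(S)=\sum_{I\subseteq S,\ |I|=k}|\det I|,$$

with determinants taken in a basis of the lattice $\operatorname{span}(S)\cap\mathbb Z^{d+1}$. This is a positive integer. The lattice has covolume at least $1$, so Hadamard's inequality gives $\Psi(S)\le(n(R+1))^{d+1}$. Let a nonzero greedy cut $f$ reduce $S$ to a nonempty set $S'$.

Suppose first that the span shrinks, which happens at most $d$ times. Extend a basis of the smaller lattice to a basis of the larger one. Fix $J\subseteq S$ that forms a basis of a complement of $\operatorname{span}(S')$ in $\operatorname{span}(S)$. For each basis $I\subseteq S'$ of the smaller span, $|\det(I\cup J)|$ is a positive integer multiple of $|\det I|$. Hence $\Psi(S')\le\Psi(S)$.

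Suppose next that the span is unchanged. For a basis $I\subseteq S'$ and $x\in S\setminus S'$, Cramer's rule gives

$$f(x)\,|\det I|\le\sum_{y\in I}|f(y)|\,\big|\det\big((I\setminus\{y\})\cup\{x\}\big)\big|.$$

Summing over $I$ and $x$, we get

$$\Psi(S')\sum_{x\in S\setminus S'}f(x)\le\big(\Psi(S)-\Psi(S')\big)\sum_{y\in S'}|f(y)|.$$

The mean of $f$ on $S$ is positive, so the sum on the left exceeds the sum on the right. Thus $\Psi(S')\le\Psi(S)/2$. This case therefore occurs at most $(d+1)\log_2(n(R+1))$ times. At most one further cut empties the set. □

## 5. Optimality of the Greedy Rule

The greedy rule forgets the past and ignores the horizon K. We show that this costs nothing in the worst case, because every schedule can be forced on every moment rule.

**Lemma 3**
Let $(Y,T)$ be a schedule with $p_t>0$ for $t<K$, and let $\tau,\epsilon>0$. There are distributions $\nu_1,\dots,\nu_d$ on some $\mathbb R^d$ such that:

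1. Under $\nu_j$, the $j$th coordinate is distributed as $Y$.
2. For $C=[-\tau,\tau]^d$ and uniformly random $j$, every moment rule with cone $\mathcal G_C$ has $P_K\ge\Pr(T=K)$ on $\nu_j$ with probability at least $1-\epsilon$.

*Proof.* We split $Y$ into orthogonal increments and hide them along one path of a tree.

*The increments.* Let $\eta$ be an independent fair sign. For $t<K$ put

$$\alpha_t=\frac{a_t+a_{t+1}}{p_t},\qquad\beta_t=\sqrt{\frac{q_t}{p_t}-\alpha_t^2},\qquad h_t=\frac{Y+\alpha_t+\beta_t\eta}2 .$$

The square root is real by eq. 3. Direct computation gives

$$E[h_t;T=t]=a_t,\qquad E[h_t(Y-h_t);T=t]=\tfrac14\big(q_t-p_t(\alpha_t^2+\beta_t^2)\big)=0.\tag{5}$$

Define $G_t=Y\,1[T<t]+h_t\,1[T=t]$ for $t<K$, and $G_K=Y$. For $1\le s\le K$, let $D_s=G_s-G_{s-1}$ and $\sigma_s^2=ED_s^2$.

By the first identity in eq. 5, $EG_t=EY$ for all $t$, so every $D_s$ has mean zero. For $r\le s<K$, the variable $G_r$ vanishes on $\{T>r\}$ and $D_{s+1}$ vanishes on $\{T<s\}$. Their product is zero if $r<s$. If $r=s$, it has mean zero by the second identity in eq. 5. Hence $G_0,D_1,\dots,D_K$ are pairwise orthogonal.

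*The distributions.* Index the coordinates by words of length K over $N$ letters, so that $d=N^K$. Write $\ell|s$ for the prefix of $\ell$ of length $s$. Fix the hidden word $j$. For a word $v$ of length $1\le s\le K$, let $r(v)$ be the length of its longest common prefix with $j$, and let $\xi_v$ be a fresh independent fair sign. Put

$$Z_v=\begin{cases}D_s&\text{if }v=j|s,\\[2pt] \sigma_s\,\xi_v\,1[T=r(v)]/\sqrt{p_{r(v)}}&\text{otherwise,}\end{cases}\qquad\quad X_\ell=G_0+\sum_{s=1}^KZ_{\ell|s}.$$

Let $\nu_j$ be the law of $X$. We use the same underlying variables $Y,T,\eta,\xi$ for all $j$. Then $X_j=Y$, and for $\ell\ne j$ with $r=r(\ell)$,

$$X_\ell=G_r+\frac{1[T=r]}{\sqrt{p_r}}\sum_{s>r}\sigma_s\,\xi_{\ell|s}.\tag{6}$$

All coordinates are bounded in absolute value by a constant $A>0$ that does not depend on $N$ or $j$. The construction has three further properties.

(a) The moments $EX$ and $EXX^\top$ do not depend on $j$. Indeed, for every $j$ the $Z_v$ are centered, orthogonal to each other and to $G_0$, and have variances $\sigma_{|v|}^2$.

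(b) On $\{T<t\}$, the vector $X$ depends on $j$ only through $j|t$. By eq. 6, the coordinates that begin with $j|t$ equal $Y$ there. For the others, $r(\ell)$ is determined by $j|t$.

(c) On $\{T\ge t\}$, we have $X_\ell=0$ unless $\ell$ begins with $j|t$. This also follows from eq. 6.

*The rule.* Fix its random seed. An admissible cut has the form $f_t(x)=w^\top x-b$ with $b\ge\tau\|w\|_1$. Say that $f_t$ *misses* if

$$\sum_{\ell:\ \ell|t=j|t}|w_\ell|\le\frac\tau A\|w\|_1 .$$

By (c), a cut $f_t$ that misses rejects nothing on $\{T\ge t\}$.

We claim that $j|t$ determines whether $f_1,\dots,f_t$ all miss and, if they do, determines the history $(P_s,\mu_s,\Sigma_s)_{s\le t}$. For $t=0$ this is (a). Assume the claim for $t$, and suppose that $f_1,\dots,f_t$ miss. Then $j|t$ determines $f_1,\dots,f_{t+1}$, so $j|(t+1)$ determines whether $f_{t+1}$ misses. If it does, then $\{X\notin S_{t+1}\}\subseteq\{T<t+1\}$. By (b), the prefix $j|(t+1)$ determines this event and the value of $X$ on it. Subtracting its contribution from the total moments in (a) gives $P_{t+1},\mu_{t+1},\Sigma_{t+1}$. This proves the claim.

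Now condition on a prefix $j|t$ for which $f_1,\dots,f_t$ miss. The cut $f_{t+1}$ is fixed, and the next letter of $j$ is uniform. Different letters correspond to disjoint sets of coordinates, so $f_{t+1}$ misses for all but at most $A/\tau$ letters. Hence all K cuts miss with probability at least $1-KA/(\tau N)$, and in that case all of $\{T=K\}$ is accepted. It remains to take $N\ge KA/(\tau\epsilon)$. □

The proof is unchanged if the rule is told the entire distribution of the points rejected so far. It therefore also covers the refinement iterations of Osadchy et al. (2015), provided that the cuts are admissible and K counts every hyperplane fitted.

Let $\pi$ be a distribution with bounded support in $[0,\infty)$. Call $(\mathcal G,\nu)$ a *$\pi$-problem* if $g(X)\sim\pi$ for some $g\in\mathcal G$, and define

$$\rho_K(\pi)=\sup\{\Pr(T=K):(Y,T)\text{ is a schedule with }Y\sim\pi\}.$$

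**Theorem 4**
Suppose that $\pi$ is not a point mass. The greedy rule has $P_K\le\rho_K(\pi)$ on every $\pi$-problem. Conversely, for every moment rule and every $\epsilon>0$, there is a $\pi$-problem on which that rule has $P_K\ge\rho_K(\pi)-\epsilon$ with probability at least $1-\epsilon$. This holds even if the rule knows $\pi$.

*Proof.* The upper bound is Lemma 2.

For the lower bound we first find one strict schedule. Take $T$ independent of $Y\sim\pi$, with $\Pr(T\ge t)=\delta^t$ for $t\le K$. Strictness means $(1+\delta)EY<(1-\delta)\sqrt{EY^2}$. This holds for small $\delta>0$ because $Y$ is not constant.

The slack $\sqrt{p_tq_t}-a_t-a_{t+1}$ is concave in the joint law of $(Y,T)$. Mixing a nearly optimal schedule with a little of the one just found therefore gives a strict schedule with $Y\sim\pi$ and $\Pr(T=K)\ge\rho_K(\pi)-\epsilon$. Strictness implies $p_t>0$ for $t<K$, and by continuity $(Y+\tau,T)$ is a schedule for small $\tau>0$.

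Apply Lemma 3 to this schedule. By averaging, its probability bound holds for some fixed $j$. The cut $g(x)=x_j-\tau$ is admissible and has law $\pi$ under $\nu_j$. □

The same lemma rules out any dimension-free guarantee against a benchmark of two hyperplanes.

**Theorem 5**
For every K, every $0<\epsilon<1$ and every moment rule, there is a problem in which two admissible cuts satisfy $\max\{g_1(X),g_2(X)\}=1$ almost surely, and yet the rule has $P_K\ge1-\epsilon$ with probability at least $1-\epsilon$.

*Proof.* Let $Y=\pm2$ with a fair sign independent of $T$, and let $p_t=\epsilon/K$ for $t<K$. Every $a_t$ is zero, so this is a schedule. Apply Lemma 3 with $\tau=1$, fix $j$ by averaging, and take the cuts $\pm x_j-1$. □

## 6. Extremal Examples

We construct schedules for which $\Pr(T=K)$ attains or approaches the first bound in Theorems 1 and 2. By Theorem 4, these bounds are then the exact worst-case errors of the best moment rule.

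### 6.1. The hinge bound

Fix $0\le H<1$ and $0<V'<V$, and put

$$n_t=\Big(\frac1{1-H}+\frac{4Kt}{V'}\Big)^{-1}.$$

Give $(Y,T)$ mass $H$ at $(0,K)$ and mass $n_K$ at $(1,K)$. For $t<K$, give $\{T=t\}$ total mass $p_t=n_t-n_{t+1}$. Of this, put $V/(KM^2)$ at $Y=1+M$, where $M$ is large, and the rest at $Y=1$.

The score $Y$ has exactly the parameters $H$ and $V$ of Section 4.1. As $M\to\infty$, we have $a_t\to n_t$ and $q_t\to p_t+V/K$. Since

$$(n_t+n_{t+1})^2=p_t^2+4n_tn_{t+1}=p_t(p_t+V'/K),$$

the pair is a strict schedule for large $M$. Finally, $\Pr(T=K)=H+n_K$ tends to the bound of Theorem 1 as $V'\to V$.

### 6.2. The margin bound

Let $\theta_t\in(\gamma,1)$ be as in the proof of Theorem 2. Let $\pi_t$ be the law on $\{\gamma,1\}$ with second moment $\theta_t^2$. Its mean $e_t$ is less than $\theta_t$.

Start with a unit mass at $(Y,T)=(\gamma,K)$. For $t=K-1,\dots,0$, give $\{T=t\}$ the mass $p_t=2a_{t+1}/(\theta_t-e_t)$ and the conditional law $\pi_t$. Then

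$$a_t+a_{t+1}=2a_{t+1}+p_te_t=\theta_tp_t,\qquad q_t=\theta_t^2p_t,$$

and these identities persist when the total mass is normalized to one. So eq. 3 holds, and the expression in eq. 4 vanishes at $\theta=\theta_t$.

Moreover, $|\lambda_{t+1}^-|=\lambda_t^+$ on $\{\gamma,1\}$, and $Y=\gamma$ on $\{T=K\}$. Every step leading to the first bound of Theorem 2 is therefore an equality, with $\{T\ge t\}$ in place of $S_t$. Hence $\Pr(T=K)$ equals that bound.

In particular, for $\gamma,\epsilon\le1/2$, the number of hyperplanes that a moment rule needs to guarantee error $\epsilon$ is $\Theta(\gamma^{-1/2}\log(1/\epsilon))$.

### 6.3. Examples in the plane

Lemma 3 uses high dimension in order to defeat all rules at once. For the greedy rule, two dimensions suffice.

**Lemma 4**
Let $(Y,T)$ be a strict schedule in which $Y$ is bounded below by a positive constant, apart from a possible atom at $(Y,T)=(0,K)$. There is a problem in $\mathbb R^2$, with $C=\{0\}$ and first coordinate $Y$, on which the greedy rule has $P_K=\Pr(T=K)$.

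*Proof.* Put $\vartheta_t=\sqrt{q_t/p_t}$ and $k_t=\frac12(Y+\vartheta_t)1[T=t]$. Let $X=(Y,\sum_{t<K}\delta^tk_t)$ for a small $\delta>0$. Suppose inductively that the survivors are $\{T\ge t\}$, and work in $L^2$ on this event.

Up to scale, the greedy cut is the projection $f$ of $1$ onto the linear functions. Subtracting a nonnegative constant cannot help, because $\langle1-f,1\rangle=\|1-f\|^2\ge0$. The linear functions are spanned by $Y$ and $k_t+O(\delta)$. Direct computation gives

$$\langle k_t,k_t-Y\rangle=0,\qquad\|k_t\|^2=\vartheta_t\langle1,k_t\rangle,$$

$$\|k_t-Y\|^2\ge\vartheta_t\langle1,k_t-Y\rangle=\tfrac12\vartheta_t\big(\sqrt{p_tq_t}-a_t-a_{t+1}\big)>0 .$$

Hence, as $\delta\to0$, $f$ converges uniformly to $k_t/\vartheta_t+\kappa(k_t-Y)$ for some $0<\kappa\le1/\vartheta_t$. This limit is at least $1/2$ on $\{T=t\}$ and equals $-\kappa Y$ on $\{T>t\}$. On the exceptional atom $X=0$, so $f=0$. For small $\delta$, the cut therefore rejects exactly $\{T=t\}$. □

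The lemma applies to the example of Section 6.1, and to that of Section 6.2 after the mixing used in Theorem 4. Thus Theorems 1 and 2 are sharp already in the plane.

## 7. Conclusions and Future Work

Re-estimating two moments lets an intersection of K hyperplanes recover the hinge guarantee of a linear classifier on the negatives, up to a term of order $1/K^2$. Under a margin, it needs quadratically fewer hyperplanes than the stagewise minimax bound suggests. In both settings the greedy choice is exactly optimal among moment rules.

Two questions remain. Theorem 1 allows scores of either sign, but we proved optimality for each separate score distribution only when the scores are nonnegative. Memory may help when some negatives lie far on the positive side of the benchmark. Also, the dimension in Lemma 3 is at least exponential in K, and we have not determined the best moment rule in a fixed dimension.
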